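# Submodular Cost Allocation with Many Players: Sequential Auctions and the Optimal Communication Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Minimum Submodular Cost Allocation (MSCA), in which $n$ elements are divided among $k$ players with submodular costs so as to minimize the total cost. The problem is polynomial for $k=2$. Ene and Vondrák showed that for $k=3$ it is NP-hard to approximate within any factor. We determine the base of its exponential communication complexity in the limit of many players. Let $\beta=3/2^{2/3}\approx1.8899$. For every $\varepsilon>0$ there is a $k$ for which every randomized protocol needs $(\beta-\varepsilon)^n$ bits. This holds for monotone costs, and for $(1+\delta)$-approximation with some $\delta=\delta(\varepsilon)>0$. Conversely, $\beta^n\,\mathrm{poly}(n,k)$ bits suffice for an exact solution when the costs are integers of polynomial bit length. For value queries the corresponding base is $2$. The main step is a construction of two submodular functions whose optimal allocations, over all subsets of the ground set, give each player $\beta^{n-o(n)}$ different sets. The base for a fixed $k\ge3$ remains open.

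## 1 Introduction

Many problems in labeling and facility location ask us to divide a ground set among parties that have economies of scale. Chekuri and Ene [5] introduced the following abstraction. Recall that $f$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$.

**Minimum Submodular Cost Allocation (MSCA).** The input consists of submodular functions $f_1,\dots,f_k:2^V\to\mathbb R_+$, where $|V|=n$. The task is to partition $V$ into possibly empty sets $S_1,\dots,S_k$ with the smallest value of $\sum_i f_i(S_i)$.

For $k=2$ this is submodular function minimization. For monotone costs there are approximations with factors $O(\log n)$ [16] and $k/2$ [12]. For general costs, Ene and Vondrák [6] proved that deciding whether the optimum is zero is NP-hard for $k=3$. Their instances have descriptions of $O(n^2)$ bits, so this hardness is purely computational. The closest unconditional result is due to Ene, Vondrák and Wu [7]. They showed that approximating Submodular Multiway Partition, a special case of MSCA, within $2-2/k-\varepsilon$ takes exponentially many value queries. The base of the exponential was not determined.

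We ask how strong an unconditional form of this hardness can be. In the *value oracle model*, an algorithm pays for each value $f_i(S)$ that it reads. In the *communication model*, player $i$ knows $f_i$, computation is free, and we count the bits written on a shared blackboard until a partition is announced. Randomized algorithms and protocols must succeed with probability at least $2/3$. In both models the trivial upper bound has base $2$.

**Our Results.** Logarithms are binary, $H$ denotes entropy, and
$$h=H(1/3)=H(2/3),\qquad \beta=2^h=3/2^{2/3}.$$

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $k$ and $\delta>0$ such that, for all large $n$, every randomized protocol that $(1+\delta)$-approximates MSCA with $k$ players uses at least $(\beta-\varepsilon)^n$ bits. This holds for monotone integer costs of size $O_\varepsilon(n)$, with $f_3,\dots,f_k$ known to everyone.*

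The base cannot be improved.

**Theorem 2.** *For every $k$, MSCA with costs in $\{0,\dots,M\}$ has an exact deterministic protocol that uses $\beta^n\,\mathrm{poly}(n,k,\log M)$ bits.*

Value queries are exponentially weaker than communication.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are $k$ and $\delta>0$ such that, for all large $n$, every randomized $(1+\delta)$-approximation for MSCA with $k$ monotone integer costs of size $O_\varepsilon(n)$ makes at least $(2-\varepsilon)^n$ value queries.*

In both lower bounds $k$ grows as $\varepsilon$ decreases, and we make no attempt to keep it small. Subtracting the costs from a large multiple of $|S|$ shows that $\beta$ is also the base for exact welfare maximization with many supermodular bidders. With submodular bidders the base is $2$, already for two players [13].

Theorem 1 rests on an extremal problem about two players.

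**Realizable families.** A family of pairs $(A,B)$ of disjoint subsets of $U$ is *realizable* if there are submodular $g_1,g_2:2^U\to\mathbb Z$, vanishing at $\emptyset$, such that each member $(A,B)$ is the unique minimizer of $g_1(A')+g_2(B')$ over partitions $(A',B')$ of $A\cup B$. The family is *diagonal* if its sets $A$ are distinct and its sets $B$ are distinct.

A member of a realizable diagonal family is determined by any one of $A$, $B$ and $U\setminus(A\cup B)$. One of these has size at most $|U|/3$, so the family has at most $3\beta^{|U|}$ members. This exponent is attained.

**Theorem 4.** *For every $\eta>0$ there are arbitrarily large sets $U$ with a realizable diagonal family of at least $2^{(h-\eta)|U|}$ pairs.*

The constant $\beta$ is also the growth rate of tri-colored sum-free sets in $\mathbb F_2^n$ [11], but realizability poses a different difficulty. Suppose that $A$, $B$ and $A\cup B$ had product distributions with densities $1/3$, $1/3$ and $2/3$. By submodularity, giving all of $A\cup B$ to a random one of the two players would be at least as cheap on average. We have to approach the entropy of such a distribution while keeping every pair uniquely optimal.

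We do this with a sequential auction, in which each element goes to the lower bidder and a bid depends only on the bidder's earlier winnings. The bids are projections of two points in high dimension. The points move towards each other whenever either player can guess the direction between them. A volume argument shows that this is rare, so neither player can predict who will win.

Several ingredients are borrowed. The penalties in Section 2 are the lattice functions of [6], and the matroids there are of the type used in [1, 15]. Section 3 uses Berger codes [3], random hyperplanes [8] and privacy amplification [2]. The motion of the two points is in the spirit of coding with feedback [9].

**Organization.** Section 2 proves Theorem 3 and derives Theorem 1 from Theorem 4. Section 3 proves Theorem 4. Section 4 gives the upper bounds. Two standard facts about entropy are proved in the appendix.

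## 2 Hardness of Minimum Submodular Cost Allocation

Fix a realizable family $(A_t,B_t)$, $t\in[q]$, on a set $U$ of size $u$, with functions $g_1,g_2$. Assume that $q\ge2$ and that the sets $A_t$ are distinct and of equal size. We use $k=q+2$ players.

### 2.1 Encoding a Family by Lattices

Let $U^+=U\cup\{*\}$ and $C_t=U^+\setminus(A_t\cup B_t)$. The $t$-th *canonical partition* of $U^+$ gives $A_t$ to player 1, $B_t$ to player 2 and $C_t$ to player $t+2$.

**Lemma 5.** *There are submodular $c_1,\dots,c_k:2^{U^+}\to\mathbb Z$, vanishing at $\emptyset$, under which canonical partitions cost $0$ and all other partitions cost at least $1$.*

**Proof.** For a large integer $R$, define
$$c_i(S)=g_i(S\cap U)+R\,[*\in S]\qquad(i=1,2),$$
$$c_{t+2}(S)=R\bigl(|S\setminus C_t|+|S\cap C_t|\,|C_t\setminus S|\bigr)-\bigl(g_1(A_t)+g_2(B_t)\bigr)[*\in S].$$
The coefficient of $R$ in $c_{t+2}$ is a modular function plus a cut function, and it vanishes exactly on the lattice $\{\emptyset,C_t\}$. All the $c_i$ are submodular, and canonical partitions cost $0$.

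If some coefficient of $R$ is positive, the cost is at least $1$ by the choice of $R$. Otherwise $*$ belongs to some player $t+2$, who receives exactly $C_t$. Every $C_{t'}$ contains $*$, so the other players numbered above 2 receive nothing. Hence players 1 and 2 divide $A_t\cup B_t$, and the claim follows from realizability. ∎

Let $V$ consist of $L$ disjoint copies $V_1,\dots,V_L$ of $U^+$, so $n=L(u+1)$. Other values of $n$ are handled by adding at most $u$ elements that all functions ignore. A word $y\in[q]^L$ selects a canonical partition in each copy. Let $A_y$ and $B_y$ be the resulting sets of players 1 and 2.

Let $\rho_1,\rho_2$ be matroid rank functions on $V$, and let $\rho_i=0$ for $i\ge3$. Define
$$f_i(S)=M|S|+2u\sum_{j=1}^L c_i(S\cap V_j)+\rho_i(S).$$
Here $M$ is a positive integer that depends only on the family and makes every $f_i$ monotone. The $f_i$ are submodular, and their values are non-negative integers of size $O(n)$.

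**Lemma 6.** *$\mathrm{OPT}=Mn+\min_{y\in[q]^L}\bigl(\rho_1(A_y)+\rho_2(B_y)\bigr)\le(M+1)n$.*

**Proof.** Replacing a non-canonical partition of one copy by a canonical one lowers the total of the middle terms by at least $2u$. It raises $\rho_1+\rho_2$ by at most $2u$. So some optimal solution is canonical in every copy. ∎

### 2.2 Query and Communication Lower Bounds

Let $D=\lfloor L/u\rfloor$. Since $q\le2^u$, each word has at most $2^Lq^{2D}\le8^L$ words within Hamming distance $2D$. Greedy selection gives a code $\mathcal C\subseteq[q]^L$ of minimum distance at least $2D$ with
$$|\mathcal C|\ge(q/8)^L.\tag{1}$$
Since $D=\Omega(n)$, we can fix $\delta>0$, independent of $n$, with $\delta(M+1)n<D$ for large $n$. A $(1+\delta)$-approximation then has additive error less than $D$.

Let $r$ be the common size of the sets $A_y$. For $Z\subseteq\mathcal C$ define
$$\rho_Z(S)=\min\Bigl\{|S|,\ r,\ \min_{x\in Z}\bigl(r-D+|S\setminus A_x|\bigr)\Bigr\}.$$

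**Lemma 7.** *The function $\rho_Z$ is a matroid rank function. For $y\in[q]^L$, the saving $r-\rho_Z(A_y)$ lies in $[0,D]$. It equals $D$ if $y\in Z$, and it is positive only if $y$ is at distance less than $D$ from $Z$.*

**Proof.** The sets $A_t$ are distinct and of equal size, so $|A_y\setminus A_x|$ is at least the distance between $x$ and $y$. This gives the claims about the saving. Also $r\ge L\ge D$, so $\rho_Z(\emptyset)=0$, and all marginal values lie in $\{0,1\}$.

It remains to check submodularity. Each term of the minimum has the form $c+|S\setminus F|$, where $(F,c)$ is $(\emptyset,0)$, $(V,r)$ or $(A_x,r-D)$. Let $F$ and $F'$ attain the minimum for $S$ and $S'$. Counting each element shows that
$$|S\setminus F|+|S'\setminus F'|\ge|(S\cup S')\setminus(F\cup F')|+|(S\cap S')\setminus(F\cap F')|.$$
If $F$ and $F'$ are nested, this gives the submodular inequality. Otherwise they come from different codewords, so $|F\cap F'|\le r-2D$. Then
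$$\rho_Z(S\cup S')+\rho_Z(S\cap S')\le r+|S\cap S'|\le2r-2D+|(S\cap S')\setminus(F\cap F')|\le\rho_Z(S)+\rho_Z(S').\qquad∎$$

The query bound needs only a trivial family, so we prove it first.

**Proof of Theorem 3.** Let $A_t$ range over the $\lfloor u/2\rfloor$-subsets of $U$, and let $B_t=\emptyset$. This family is realized by $g_1=0$ and $g_2(S)=|S|$. Choose $u$ so that $(q/8)^{1/(u+1)}>2-\varepsilon$. Take $\rho_1=\rho_Z$ and $\rho_2=0$. The optimum is $Mn+r$ for $Z=\emptyset$ and $Mn+r-D$ for $Z=\{x\}$.

A query $S$ distinguishes these two instances only if $|A_x\setminus S|<D$ and $|S\setminus A_x|<D$. This holds for at most one $x\in\mathcal C$, since two such words would have $|A_x\setminus A_{x'}|<2D$.

Suppose an algorithm makes $T$ queries, and let it evaluate its output with $k$ more. Fix its random choices. For all but $T+k$ codewords $x$, its run on $Z=\{x\}$ equals its run on $Z=\emptyset$. In that case its output costs at least $Mn+r$, and it fails. Hence $T+k\ge\frac23|\mathcal C|$, and (1) applies. ∎

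**Proof of Theorem 1.** Take a family from Theorem 4. Keeping at least a $(u+1)^{-2}$ fraction of it, we may assume that the $A_t$ have equal size and the $B_t$ have equal size. For small $\eta$ and large $u$, we have $(q/8)^{1/(u+1)}>\beta-\varepsilon$.

Give player 1 a set $Z\subseteq\mathcal C$ and player 2 a set $Z'\subseteq\mathcal C$. Let $\rho_1=\rho_Z$. Define $\rho_2$ in the same way from $Z'$ and the sets $B_y$, whose common size is $r'$. Lemma 7 applies to $\rho_2$ because the $B_t$ are distinct.

If $Z$ and $Z'$ intersect, then $\mathrm{OPT}=Mn+r+r'-2D$. If they are disjoint, no word is at distance less than $D$ from both, so $\mathrm{OPT}\ge Mn+r+r'-D$. A $(1+\delta)$-approximate partition, together with $O(\log n)$ bits giving its cost, therefore decides whether $Z\cap Z'=\emptyset$.

Player 1 can simulate players $3,\dots,k$, so this is a two-party protocol for set disjointness on the universe $\mathcal C$. Every randomized protocol for that problem needs $\Omega(|\mathcal C|)$ bits [10]. Now apply (1). ∎

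## 3 Realizable Families and Sequential Auctions

We call the two players Alice and Bob.

### 3.1 Representation of Auctions by Submodular Functions

**Definition 8.** An *auction* is a random pair $(A,B)$ of disjoint subsets of a finite set that is divided into *rounds* $U_1,\dots,U_p$. Write $U_{<i}=U_1\cup\dots\cup U_{i-1}$. Each $v\in U_i$ has two *bids* $\varphi_v,\psi_v:2^{U_{<i}}\to\mathbb R$, and every outcome satisfies
$$v\in A\ \Rightarrow\ \varphi_v(A\cap U_{<i})<\psi_v(B\cap U_{<i}),$$
$$v\in B\ \Rightarrow\ \varphi_v(A\cap U_{<i})\ge\psi_v(B\cap U_{<i}).$$
The *length* of the auction is $\sum_i\bigl(|U_i|+2\lceil\log(|U_i|+1)\rceil\bigr)$.

There is no restriction on which elements remain unsold. Constant bids *reserve* an element for one player. By selling or withholding reserved elements, we can tell that player any function of the entire history. Independent auctions can be concatenated, and then their lengths and entropies add.

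**Lemma 9.** *If an auction of length $\ell$ has a diagonal family of $q$ outcomes, then there is a realizable diagonal family of $q$ pairs on $\ell$ elements.*

**Proof.** Give the existing elements weight $w(v)=1$. Add to round $i$ two groups of $\lceil\log(|U_i|+1)\rceil$ elements, one reserved for each player, with weights $1,2,4,\dots$ in each group. Call the enlarged round $E_i$. The old bids ignore the new elements.

Extend each outcome by giving Alice the subset of her group of weight $|U_i\setminus A|$, and Bob the subset of his group of weight $|U_i\setminus B|$. The family remains diagonal. Every extended outcome satisfies
$$w(A\cap E_{<i})=w(B\cap E_{<i})=|U_{<i}|.\tag{2}$$

Lower every $\psi_v$ slightly, so that both inequalities in Definition 8 are strict. Then replace the bid values by their ranks, so that they are integers. For $v\in E_i$ and $S\subseteq E_{<i}$ put
$$\hat\varphi_v(S)=\varphi_v(S)+P\bigl(|U_{<i}|^2-w(S)^2\bigr).$$
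The added term has first differences at most $-P$ and mixed second differences at most $-2P$. So $\hat\varphi_v$ is decreasing and submodular for a large integer $P$.

It follows that $S\mapsto[v\in S]\,\hat\varphi_v(S\cap E_{<i})$ is submodular, since each of its nonzero mixed second differences is a first or mixed second difference of $\hat\varphi_v$. For a large integer $R$, define
$$g_1(S)=\sum_{i=1}^pR^{p-i}\sum_{v\in S\cap E_i}\hat\varphi_v(S\cap E_{<i}).$$
Define $g_2$ in the same way from the bids $\psi_v$.

Let $(A,B)$ be an extended outcome, and let $(A',B')$ be another partition of $A\cup B$. Let $i$ be the first round in which they differ. Earlier rounds contribute equally to their costs. By (2), the modified bids in round $i$ equal the unmodified ones. In that round every sold element pays the lower bid under $(A,B)$, and some element pays the higher bid under $(A',B')$. The difference is at least $R^{p-i}$, while later rounds contribute $O(R^{p-i-1})$. Hence $(A,B)$ is the unique optimum for large $R$. ∎

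It remains to construct auctions in which $H(A)$ and $H(B)$ are both close to $h$ times the length.

### 3.2 Making the Winner Unpredictable

We first describe a process driven by a hidden vector $\Delta_1\in[0,1)^d$. It has $d$ stages, and each stage offers $m$ elements. Let $\gamma\in(0,1/2]$ and $\lambda=\sqrt{1-\gamma^2}$. A unit vector $e$ *hits* $\Delta$ if $\langle e,\Delta\rangle\ge\gamma\|\Delta\|$.

Initially the radius is $r_1=\sqrt d$, and the players' *views* $X_0,Y_0$ are empty. Stage $t$ uses fixed unit *directions* $z_{t,1},\dots,z_{t,m}$ and two unit *guesses* $e_t=e_t(X_{t-1})$ and $e'_t=e'_t(Y_{t-1})$.

1. For $v\in[m]$, let $\xi_{t,v}=[\langle z_{t,v},\Delta_t\rangle<0]$. Toss a fresh coin $\omega_{t,v}$ that equals $1$ with probability $2/3$ and $0$ otherwise. Put $a_{t,v}=\omega_{t,v}\xi_{t,v}$ and $b_{t,v}=\omega_{t,v}(1-\xi_{t,v})$.
2. Compute a *signal* $\sigma_t$ and update the vector.
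   - If $e_t$ hits $\Delta_t$, put $\sigma_t=1$ and $\Delta_{t+1}=\Delta_t-\gamma r_te_t$.
   - Otherwise, if $e'_t$ hits $\Delta_t$, put $\sigma_t=2$ and $\Delta_{t+1}=\Delta_t-\gamma r_te'_t$.
   - Otherwise put $\sigma_t=0$ and $\Delta_{t+1}=\Delta_t$.
3. Put $r_{t+1}=\lambda r_t$ if $\sigma_t\ne0$, and $r_{t+1}=r_t$ otherwise. The new views are $X_t=(X_{t-1},a_t,\sigma_t)$ and $Y_t=(Y_{t-1},b_t,\sigma_t)$.

**Lemma 10.** *For every $m$ there are $d$, $\gamma$, directions, guesses and an integer $Q$ with the following property. If $\Delta_1$ is uniform on $\Gamma=\{0,\frac1Q,\dots,\frac{Q-1}Q\}^d$, then $H(X_d)$ and $H(Y_d)$ are both within $3d$ of $mdh$.*

**Proof.** Until the last step, let $\Delta_1$ be uniform on $[0,1)^d$. Write $\mu_t=\Pr[\sigma_t\ne0]$.

*Hits are rare.* We claim that $\|\Delta_t\|\le r_t$ for all $t$. This holds for $t=1$. If $x=\|\Delta_t\|/r_t\in[0,1]$ and $\sigma_t\ne0$, then convexity in $x$ gives
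$$\|\Delta_{t+1}\|^2/r_t^2\le x^2-2\gamma^2x+\gamma^2\le\max\{\gamma^2,1-\gamma^2\}=\lambda^2,$$
which proves the claim.

The total shift $\Delta_1-\Delta_{d+1}$ is determined by $(X_d,Y_d)$, so it takes at most $3^{(m+1)d}$ values. If at least $j$ signals are nonzero, then $\Delta_1$ is within distance $\sqrt d\,\lambda^j$ of one of these values. Enclosing each ball in a cube, we see that this has probability at most
$$\bigl(3^{m+1}\cdot2\sqrt d\,\lambda^j\bigr)^d.$$
This is at most $2^{-d}$ for some $j=O_{m,\gamma}(\log d)$. Hence, for every choice of directions and guesses,
$$\sum_{t=1}^d\mu_t=O_{m,\gamma}(\log d).\tag{3}$$

*Choosing the guesses.* We fix the parameters one stage at a time. The law of $(\Delta_t,X_{t-1},Y_{t-1})$ depends only on earlier choices. Also $\Delta_t\ne0$ almost surely, because $\Delta_1-\Delta_t$ takes finitely many values.

For each value of $X_{t-1}$, choose $e_t$ so that its conditional probability of hitting $\Delta_t$ is at least half of the supremum over unit vectors. Choose $e'_t$ likewise. On views of probability zero the guesses are arbitrary. These choices determine $\mu_t$, and each guess hits with probability at most $\mu_t$.

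Let $\Delta,\Delta'$ be conditionally independent copies of $\Delta_t$ given $X_{t-1}$. By the choice of $e_t$, the vector $\Delta'/\|\Delta'\|$ hits $\Delta$ with probability at most $2\mu_t$.

*Choosing the directions.* If $\Delta'/\|\Delta'\|$ does not hit $\Delta$, their angle exceeds $\pi/2-\arcsin\gamma\ge(1-\gamma)\pi/2$. A uniformly random direction then gives them the same sign with probability at most $(1+\gamma)/2$.

Let $P_t$ be the conditional law of $\xi_t\in\{0,1\}^m$ given $X_{t-1}$, and put
$$\chi_t=\mathbb E\Bigl[2^m\sum_\xi P_t(\xi)^2-1\Bigr]\ge0.$$
The sum is the conditional probability that $\Delta$ and $\Delta'$ have the same sign vector. So for independent uniformly random directions, the mean of $\chi_t$ is at most
$$\kappa_t=2^{m+1}\mu_t+(1+\gamma)^m-1.$$
The same holds for the quantity $\chi'_t$ defined from $Y_{t-1}$. Fix directions with $\chi_t+\chi'_t\le2\kappa_t$.

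*Entropy.* By Cauchy–Schwarz, the expected $\ell_1$-distance of $P_t$ from the uniform law, averaged over $t$, is at most $\bigl(\frac2d\sum_t\kappa_t\bigr)^{1/2}$. By (3), we can make this arbitrarily small by taking $\gamma$ small and then $d$ large.

The coins of stage $t$ are independent of $(\Delta_t,X_{t-1})$. Thus, given a value of $X_{t-1}$, the entropy of $a_t$ is a bounded continuous function of $P_t$, and this function depends only on $m$. At the uniform law it equals $mh$, since the coordinates of $a_t$ are then independent with mean $1/3$. We can therefore ensure that
$$\sum_t\bigl|H(a_t\mid X_{t-1})-mh\bigr|\le d.$$
Each signal adds between $0$ and $\log3$ to the entropy. The chain rule gives $|H(X_d)-mdh|\le(1+\log3)d<3d$. The same argument applies to $Y_d$.

*Discretization.* Fix the coins. The set of $\Delta_1$ that produce a given pair $(X_d,Y_d)$ is a finite intersection of convex sets and complements of convex sets. Its boundary has measure zero. Hence the law of $(X_d,Y_d)$ under the uniform distribution on $\Gamma$ converges, as $Q\to\infty$, to the law analyzed above. A large $Q$ completes the proof. ∎

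### 3.3 Recycling the Hidden Randomness

We obtain $\Delta_1$ by hashing the players' earlier winnings. This requires each player to hold information that the other lacks. The next lemma shows that running the process barely reduces the amount of such information.

Call a triple $(\ell,c,s)$ *attainable* if, for some positive integer $K$, there is an auction of length at most $K\ell$ with
$$H(A),\,H(B)\ge Kc,\qquad H(A\mid B),\,H(B\mid A)\ge Ks.$$

**Lemma 11.** *For every $\eta>0$ there are $T,\Lambda>0$ with the following property. If $(\ell,c,s)$ is attainable and $s>\Lambda$, then so is*
$$\bigl(\ell+(1+\eta)T,\ c+(h-\eta)T,\ s-\eta T\bigr).$$

**Proof.** Choose $m$ with $\eta m\ge7+2\lceil\log(m+5)\rceil$, and apply Lemma 10. Put $T=md$ and $\Lambda=\log|\Gamma|$. Note that $\Gamma$ is a group under addition modulo 1.

Let $(A,B)$ and $K$ witness that $(\ell,c,s)$ is attainable. Concatenate $N$ independent copies to obtain $(A^N,B^N)$. All asymptotics below are for $N\to\infty$. We apply Proposition 13 twice, with $\mathcal Z=\Gamma^K$. It gives maps $x=x(A^N)$ and $y=y(B^N)$ into $\Gamma^{KN}$. Up to $o(1)$ in total variation, $y$ is uniform and independent of $A^N$, and $x$ is uniform and independent of $B^N$. Since $x$ is a function of $A^N$ and $y$ is a function of $B^N$, the difference $(x-y)\bmod1$ has each of these two properties.

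*The new rounds.* For each $j\in[KN]$ we append a run of the process, with fresh coins and $\Delta_1=(x_j-y_j)\bmod1$. Write $\Delta_1=x_j+\tau_j-y_j$, where $\tau_j\in\{0,1\}^d$. A first round of $d$ elements reserved for Alice tells her $\tau_j$.

Stage $t$ is a round of $m+4$ elements. Two of them are reserved for each player and encode $\sigma_t$. Element $v\in[m]$ goes to Alice if $a_{t,v}=1$, goes to Bob if $b_{t,v}=1$, and is otherwise unsold. From their own earlier winnings, Alice and Bob can compute the respective points
$$x_j+\tau_j-\sum_{i<t:\ \sigma_i=1}\gamma r_ie_i\qquad\text{and}\qquad y_j+\sum_{i<t:\ \sigma_i=2}\gamma r_ie'_i.$$
The difference of these points is $\Delta_t$. For element $v$, each player bids the inner product of $z_{t,v}$ with their own point. These bids satisfy Definition 8. Call the resulting auction $(\tilde A,\tilde B)$.

*Length.* Each run adds at most $3d+d\bigl(m+4+2\lceil\log(m+5)\rceil\bigr)\le(1+\eta)T$.

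*Entropy.* The set $\tilde A$ encodes exactly $A^N$, the vectors $\tau_j$, and Alice's $KN$ final views. Up to $o(1)$ in total variation, these views are independent of $A^N$ and of each other, and each has the law of $X_d$ in Lemma 10.

Two laws on a set of size $2^{O(N)}$ at distance $o(1)$ have entropies that differ by $o(N)$, by Fano's inequality applied to an optimal coupling. The vectors $\tau_j$ add between $0$ and $KNd$ to the entropy. So for large $N$,
$$\bigl|H(\tilde A)-NH(A)-KNTh\bigr|\le4KNd+o(N)\le KN\eta T.\tag{4}$$
The same bound holds for $\tilde B$ and $B$.

The new coins are independent of $(A^N,B^N)$ and can be read from $\tilde A\cup\tilde B$. Each has entropy $H(2/3)=h$. Hence
$$H(\tilde A,\tilde B)\ge NH(A,B)+KNTh.$$
Together with (4), this gives $H(\tilde B\mid\tilde A)\ge NH(B\mid A)-KN\eta T$, and symmetrically for $H(\tilde A\mid\tilde B)$. The new triple is thus attainable with the integer $KN$. ∎

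**Proof of Theorem 4.** For a positive integer $s$, the triple $(6s,s,s)$ is attainable. To see this, reserve $s$ elements for each player, put each in its own round, and sell each independently with probability $1/2$.

Fix a small $\eta>0$. Start with $s=\lfloor\Lambda+J\eta T\rfloor+1$ and apply Lemma 11 $J$ times. In the resulting auction, the ratio of $\min\{H(A),H(B)\}$ to the length is at least
$$\frac{J(h-\eta)T}{6s+J(1+\eta)T}.$$
As $J\to\infty$ this tends to $(h-\eta)/(1+7\eta)>h-8\eta$. So some auction, of length $\ell$ say, has $H(A),H(B)>(h-8\eta)\ell$.

By Proposition 14, for large $N$ the concatenation of $N$ copies has a diagonal family of at least $2^{(h-9\eta)N\ell}$ outcomes. Apply Lemma 9 and rescale $\eta$. ∎

## 4 A Matching Protocol

A submodular function can be minimized deterministically with polynomially many evaluations [14]. For $W\subseteq V$, the function $S\mapsto f_i(S)+f_j(W\setminus S)$ is submodular on the subsets of $W$. Players $i$ and $j$ can therefore find their cheapest division of $W$ by announcing polynomially many values.

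**Proof of Theorem 2.** We may assume $k\ge3$. Call a set *small* if it has at most $n/3$ elements. There are at most $2^{hn}=\beta^n$ small sets. The protocol has three steps.

1. Every player announces the costs of all small sets.
2. Every player $i$ announces the cheapest partition in which all parts other than $S_i$ are small, together with its cost.
3. For every pair $i<j$ and every small set $C$, players $i$ and $j$ find their cheapest division of $V\setminus C$. The cheapest division of $C$ among the other players is known from step 1.

The output is the cheapest partition found. If an optimal partition has at most one part that is not small, step 2 finds an optimum. Otherwise two of its parts have more than $n/3$ elements each. The union of the remaining parts is then small, and step 3 finds an optimum. ∎

The next proposition shows that $k$ must grow in Theorem 3, and that three players do not suffice in Theorem 1.

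**Proposition 12.** *For fixed $k\ge3$, MSCA can be solved with $2^{H(\alpha)n}\,\mathrm{poly}(n)$ value queries, where $\alpha=\frac{k-2}{2k-3}<\frac12$. For $k=3$, a randomized algorithm solves it with $2^{2n/3}\,\mathrm{poly}(n)$ value queries.*

**Proof.** Run steps 1 and 3 with the threshold $\alpha n$. Step 1 determines the cost of every partition whose parts are all small. If the largest part is not small, the parts other than the two largest have total size at most $\frac{k-2}{k-1}(1-\alpha)n=\alpha n$, so step 3 applies.

For $k=3$ we use the expansion moves of [4]. Try each player as the owner of the largest optimal part, say player 3. Split $V$ uniformly at random into $W_1$ and $W_2$, and minimize the submodular function
$$S\mapsto f_1(W_1\setminus S)+f_2(W_2\setminus S)+f_3(S).$$
With probability at least $2^{-2n/3}$, the optimal parts of players 1 and 2 lie in $W_1$ and $W_2$ respectively. In that case we find an optimum. Repeat $O(2^{2n/3})$ times. ∎

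We do not know the base for any fixed $k\ge3$ in either model. In particular, it is open whether some finite number of players already requires $\beta^{n-o(n)}$ bits.

## A Basic Lemmas

Both facts below are standard, and the first is a form of privacy amplification [2]. Let $(A,B)$ be a pair of random variables with finite range, and let $(A^N,B^N)$ consist of $N$ independent copies.

**Proposition 13.** *Let $\mathcal Z$ be a finite set with $\log|\mathcal Z|<H(B\mid A)$. There are maps $y_N$ into $\mathcal Z^N$ such that $(A^N,y_N(B^N))$ is within total variation distance $o(1)$ of $(A^N,Z)$, where $Z$ is uniform on $\mathcal Z^N$ and independent of $A^N$.*

**Proof.** Fix $c$ with $\log|\mathcal Z|<c<H(B\mid A)$. Call $(a,b)$ typical if $\Pr[B^N=b\mid A^N=a]\le2^{-cN}$. By the law of large numbers, typical pairs have total probability $1-o(1)$.

Choose $y_N$ uniformly among all maps. Fix $a$, and consider the conditional mass of typical pairs $(a,b)$ with $y_N(b)=z$. Its mean does not depend on $z$, and its variance is at most $|\mathcal Z|^{-N}2^{-cN}$. The expected absolute deviations from the mean therefore sum over $z$ to at most $(|\mathcal Z|2^{-c})^{N/2}=o(1)$. Average over $a$ and fix a map that does at least as well as the average. ∎

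**Proposition 14.** *If $c<\min\{H(A),H(B)\}$ and $N$ is large, the support of $(A^N,B^N)$ contains a diagonal family of at least $2^{cN}/4$ pairs.*

**Proof.** Keep the pairs $(a,b)$ in the support for which both $\Pr[A^N=a]$ and $\Pr[B^N=b]$ are at most $2^{-cN}$. For large $N$ they have total probability at least $1/2$. Take a maximal diagonal family among them, of size $q$. Every kept pair shares a coordinate with one of its members, so $2q\cdot2^{-cN}\ge1/2$. ∎
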